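# How Many Examples Reveal Labeling Bias? Minimax Exponents for Telling a Sharp Class Boundary from a Sigmoidal Expert

Claude

*Autonomous unpublished manuscript*

## Abstract

In positive and unlabeled data, labels may stop because the positive class ends or because the annotator stops recognizing it. It has been proposed to tell these causes apart by smoothness. We determine the sample cost of doing so, up to logarithmic factors, when the class is deterministic, the annotator is sigmoidal with slope $B$, and the edge is the graph of an unknown function in a known $\beta$-Hölder ball on $[0,1]^m$, with $m$ fixed. The cost is $B^{1/\gamma}$ for an explicit exponent $\gamma$ with three regimes. It is always polynomially smaller than the cost of locating the edge to within $1/B$. Knowing that the features are uniform, rather than only that their density is bounded above and below, changes the exponent exactly when $\beta>1$ and $m\ge3$.

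## 1. Introduction

In learning from positive and unlabeled data (PU-learning), each example has features $x$, a hidden class $y$, and an observed indicator $l$ of whether an expert marked it as positive. Only positive examples are marked, so

$$h(x)=s(x)\,t(x),$$

where $h(x)=\Pr(l=1\mid x)$, $t(x)=\Pr(y=1\mid x)$ and $s(x)=\Pr(l=1\mid x,y=1)$.

Consider a survey in which a species is recorded above some contour and almost never below it. The contour may be the limit of the habitat. It may also be where the species becomes too hard to see. The two explanations give opposite classifications of everything below the contour.

The paper *Exploiting Labeling Bias in Learning from Positive and Unlabeled Data* (Anonymous), which we call the source paper, proposes that $s$ is smoother than $t$. An abrupt edge then belongs to the class, and a gradual edge to the expert. Its Lemma 1 shows that, for a deterministic class and under a support condition, $\mathbf 1\{h>0\}$ is nearly a Bayes classifier. Its Algorithm 1 fits two sigmoids and aims to return the more deterministic one. Its guarantees assume that $h$ is known exactly.

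We ask how far these results can be turned into finite-sample guarantees when the edge is curved. There is an obstacle: small wiggles of a sharp boundary imitate a gradual expert. We find the exact polynomial rate at which the imitation stops working, by a lower bound for all procedures and a matching test.

## 2. Brief Literature Review

Elkan and Noto (2008) take $s$ to be constant. When $s$ and $t$ are both logistic in a linear score, they are identifiable up to exchange, apart from degenerate cases. See the source paper, Shajarisales et al. (2020), Furmańczyk et al. (2023) and Tomo et al. (2026). Coudray et al. (2022) give risk bounds when $s$ is known and bounded below. In our problem $s$ is unknown and can be exponentially small.

For hyperplane boundaries, the role of the logistic slope is studied by Hsu and Mazumdar (2024), Chardon et al. (2024) and Chen and Mazumdar (2026). For $\beta$-Hölder boundaries, the minimax rate for *locating* an edge is $n^{-\beta/(\beta+m)}$ (Korostelev and Tsybakov, 1993). We know of no published minimax rate for deciding from binary labels whether such an edge is sharp.

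### 2.1. PU-Learning and Variance Estimation

The closest work in method estimates the noise variance in nonparametric regression. There, lower bounds let a rough mean imitate noise, and estimators compare nearby pairs (Wang et al., 2008; Robins et al., 2008; Shen et al., 2020). We borrow both ideas. Our observations, however, are single bits, and the noise level vanishes. The information in a pair then depends on how well the other examples determine the local tilt of the edge, which produces different exponents.

We also use four standard devices:

- integrating a binary response over one regressor to recover latent moments (Lewbel, 2000);
- twicing kernels (Newey et al., 2004);
- norming sets (Jetter et al., 1999);
- moment matching (Lepski et al., 1999).

Chen et al. (2026) use a hidden perturbation of the feature law in a lower bound for halfspace testing. Our perturbation is different but serves a similar purpose.

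## 3. PU-Learning with a Curved Edge

Fix an integer $m\ge1$ and numbers $\beta,L>0$ and $M\ge1$, all known to the learner. Write $x=(u,z)\in[0,1]^m\times[-\frac12,\frac12]$ and $\sigma(a)=1/(1+e^{-a})$. We observe $n$ independent copies of $(x,l)$.

**Assumption 1.** *The edge is the graph of a function in*
$$\Sigma=\{f:[0,1]^m\to[-\tfrac14,\tfrac14]\ :\ \|f\|_{C^\beta}\le L\}.$$

The norm is the sum of the supremum norms of the derivatives of order at most $\lceil\beta\rceil-1$ and the Hölder constants, of exponent $\beta+1-\lceil\beta\rceil$, of the highest ones.

**Assumption 2.** *The feature density $p$ satisfies $1/M\le p\le M$.*

Thus $M=1$ means uniform features, and $M>1$ means an unknown density.

### 3.1. Two Extreme Scenarios

- **Sharp edge.** Here $t=\mathbf 1\{z\ge f(u)\}$ and $s=1$, so $h=\mathbf 1\{z\ge f(u)\}$.
- **Blurred edge of width $w$.** Here $t=1$ and $s=h=\sigma((z-f(u))/w)$. The expert's slope is $B=1/w$.

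Both scenarios satisfy the hypotheses of the source paper's Lemma 1 with zero error. In both, $\mathbf 1\{h>0\}$ is exactly the Bayes classifier.

## 4. The Price of Smoothness Assumptions

Define

$$q=\begin{cases}0,&\beta\le1,\\ \min(m,2),&\beta>1,\ M=1,\\ m,&\beta>1,\ M>1,\end{cases}
\qquad A=2+q+\frac{m-q}{\beta},\qquad \gamma=\frac{\beta+m/A}{\beta+m}.$$

Explicitly:

| Regime | $\gamma$ |
|---|---|
| $\beta\le1$ | $\dfrac{2\beta}{2\beta+m}$ |
| $\beta>1$, with $m\le2$ or $M>1$ | $\dfrac{\beta+m/(m+2)}{\beta+m}$ |
| $\beta>1$, $m\ge3$, $M=1$ | $\dfrac{\beta(4\beta+2m-2)}{(\beta+m)(4\beta+m-2)}$ |

**Theorem 1.** *Under Assumptions 1 and 2, the following hold as $n\to\infty$.*

*(i) There is a test of sharp against blurred whose two error probabilities tend to zero, uniformly over $f$, $p$ and $w\ge n^{-\gamma}(\log n)^3$.*

*(ii) There is a constant $\kappa=\kappa(m,\beta,L,M)$ with the following property. For any $0<w_n\le n^{-\gamma}(\log n)^{-\kappa}$, there are priors on sharp models and on blurred models of width $w_n$ under which the laws of the sample have total variation distance $o(1)$. On the supports of these priors, $\|f\|_\infty$ and $\|p-1\|_\infty$ tend to zero uniformly.*

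*Proof.* See Sections A–D of the supplementary material. □

By (ii), no test asymptotically beats guessing below the threshold. Since $\beta/(\beta+m)<\gamma<1$, one can detect a blur much thinner than the uncertainty in the position of the edge. For example, with $\beta=2$ and $m=1$, detection takes about $B^{9/7}$ examples, while locating the edge to within $1/B$ takes about $B^{3/2}$. With $\beta=2$ and $m=3$, we have $\gamma=8/15$ for uniform features and $\gamma=13/25$ for an unknown density.

### 4.1. Choosing the Permutation

The same threshold governs the choice between two factors made in the source paper's Algorithm 1. Let $x\in[0,1]^m\times[-1,1]$ have density $p/2$, where $1/M\le p\le M$. For $f_1,f_2\in\Sigma$, put

$$\lambda_1=z+\tfrac12-f_1(u),\qquad \lambda_2=\tfrac12-z-f_2(u).$$

In the *two-edge model*, $(t,s)$ is either $(\mathbf 1\{\lambda_1\ge0\},\sigma(B\lambda_2))$ or $(\mathbf 1\{\lambda_2\ge0\},\sigma(B\lambda_1))$. The labeled examples fill a band, and the learner must decide which side of it is the class boundary. The Bayes risk is zero. Let $\mathcal R(n,B)$ be the minimax expected classification error in this model, with $B$ known.

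**Corollary 1.** *There is a constant $\kappa'$ such that, as $B\to\infty$,*

$$\mathcal R(n,B)\ge\tfrac14-o(1)\quad\text{if } n\le B^{1/\gamma}(\log B)^{-\kappa'},$$

$$\mathcal R(n,B)\to0\quad\text{if } n\ge B^{1/\gamma}(\log B)^{\kappa'}.$$

*Proof.* See Section E. □

## 5. A Test Based on Inversions

We describe the test for two batches of $n$ examples each. Put

$$\Lambda=2\log n,\quad \frac1H=\big\lfloor (n/\Lambda^2)^{1/(\beta+m)}\big\rfloor,\quad \tau=H^\beta,\quad \epsilon=H^{m/A},\quad w_*=\tau\epsilon .$$

Let $b=H\epsilon$ if $q=m$, and $b=H\epsilon^{1/\beta}$ otherwise.

If $q\in\{0,m\}$, let $K$ be the uniform density on the unit ball. If $q=2<m$, let $K=2K_0-K_0*K_0$. Here $K_0$ is bounded, even and supported in the ball of radius $1/2$, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Write $K_b=b^{-m}K(\cdot/b)$. Fix a smooth $\chi\ge0$, compactly supported in $(0,1)^m$, with $\int\chi^2=1$.

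**Algorithm: the inversion test**

1. In a fixed countable, uniformly dense subset of $\Sigma$, take the first $\hat f$ such that $l_i=\mathbf 1\{z_i\ge\hat f(u_i)\}$ throughout the first batch. If there is none, answer "blurred".
2. On the second batch, put $r_i=z_i-\hat f(u_i)$ and $I_{ij}=\mathbf 1\{(r_i-r_j)(l_i-l_j)<0\}$. Compute
$$S=\frac1{n(n-1)}\sum_{i\ne j}\chi(u_i)\chi(u_j)K_b(u_i-u_j)I_{ij}.$$
3. Answer "blurred" if $S>\Lambda w_*^2$, and "sharp" otherwise.

The following heuristic, which the proofs do not use, explains the regimes for uniform features. Consider a pair of examples at horizontal distance $rH$ and within height $\tau$ of the edge. Both fall inside a blur of width $\tau\epsilon$ with probability about $\epsilon^2$. The unknown tilt of the edge leaves a fraction $\min(1,\epsilon^2/r^2)$ of their information. Wiggles remove the rest once $r>\epsilon^{1/\beta}$. Each of the $H^{-m}$ cells therefore contributes

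$$\int_0^{\epsilon^{1/\beta}}\epsilon^2\min(1,\epsilon^2/r^2)\,r^{m-1}\,dr\approx\epsilon^A .$$

This integral changes behavior at $\beta=1$ and at $m=2$.

## 6. Conclusions and Outlook

A smoothness gap identifies the class in these models, but using it takes $B^{1/\gamma}$ examples up to logarithmic factors. With fewer, no refinement of the source paper's rules can decide which edge belongs to the expert.

We have not determined the logarithmic factors. We also leave open adaptation to unknown $\beta$, an efficient implementation of Step 1, and classes that are themselves noisy.

## References

Anonymous. Exploiting labeling bias in learning from positive and unlabeled data. Manuscript.

Chardon, H., Lerasle, M., and Mourtada, J. Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137, 2024.

Chen, J. and Mazumdar, A. Minimax optimal estimator and improved error rate for the MLE in logistic regression with Gaussian design. arXiv:2608.17260, 2026.

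Chen, X., Ferreira Pinto Jr., R., Harms, N., and Servedio, R. Distribution-robust halfspace testing. arXiv:2611.27062, 2026.

Coudray, O., Keribin, C., Massart, P., and Pamphile, P. Risk bounds for PU learning under Selected At Random assumption. arXiv:2201.06277, 2022.

Elkan, C. and Noto, K. Learning classifiers from only positive and unlabeled data. In *KDD*, 2008.

Furmańczyk, K., Mielniczuk, J., Rejchel, W., and Teisseyre, P. Double logistic regression approach to biased positive-unlabeled data. In *ECAI*, 2023.

Hsu, D. and Mazumdar, A. On the sample complexity of parameter estimation in logistic regression with normal design. In *COLT*, 2024.

Jetter, K., Stöckler, J., and Ward, J. Error estimates for scattered data interpolation on spheres. *Mathematics of Computation*, 68, 1999.

Korostelev, A. and Tsybakov, A. *Minimax Theory of Image Reconstruction*. Springer, 1993.

Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

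Lewbel, A. Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. *Journal of Econometrics*, 97, 2000.

Newey, W., Hsieh, F., and Robins, J. Twicing kernels and a small bias property of semiparametric estimators. *Econometrica*, 72, 2004.

Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2, 2008.

Shajarisales, N., Spirtes, P., and Zhang, K. Learning from positive and unlabeled data by identifying the annotation process. arXiv:2003.01067, 2020.

Shen, Y., Gao, C., Witten, D., and Han, F. Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics*, 48, 2020.

Tomo, Y., Eguchi, S., and Yoneoka, D. Revisiting zero-inflated logistic regression. arXiv:2604.20322, 2026.

Wang, L., Brown, L., Cai, T., and Levine, M. Effect of mean on variance function estimation in nonparametric regression. *Annals of Statistics*, 36, 2008.

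# Supplementary Material

Constants $c,C>0$ depend only on $m,\beta,L,M$ and may change from line to line. We take $n$ large and keep $\Lambda=2\log n$. The *grid* is the partition of $[0,1]^m$ into cubes of side $H$.

We represent labels as

$$l_i=\mathbf 1\{z_i\ge f(u_i)+w\xi_i\},$$

where the $\xi_i$ are independent standard logistic variables and $w=0$ gives a sharp edge. Clipping every $\xi_i$ to $[-\Lambda,\Lambda]$ changes a sample of size $n$ with probability at most $2ne^{-\Lambda}=2/n$.

## A. Proof of Theorem 1(i)

**Lemma 1.** *Suppose $\|e\|_{C^\beta}\le2L$ and every grid cube contains a point where $|e|\le H^\beta$. For small $H$, we have $\|e\|_\infty\le C_1H^\beta$. If $\beta>1$, we also have $\|\nabla e\|_\infty\le C_1H^{\beta-1}$.*

*Proof.* On the unit cube, polynomials of degree less than $\lceil\beta\rceil$ satisfy $\|\nabla P\|_\infty\le C_0\|P\|_\infty$ for some $C_0\ge1$. Take a cubical block of grid cubes with side $J_0H$, where $J_0=\lceil2C_0\sqrt m\rceil$. Let $P$ be the Taylor polynomial of $e$ at its center.

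On the block, $|e-P|\le CH^\beta$. Every point of the block is within $\sqrt mH$ of one of the given points in the block. Hence, with norms taken over the block,

$$\|P\|_\infty\le CH^\beta+\sqrt mH\cdot\frac{C_0\|P\|_\infty}{J_0H}\le CH^\beta+\tfrac12\|P\|_\infty .$$

So $\|P\|_\infty\le CH^\beta$ and $\|\nabla P\|_\infty\le CH^{\beta-1}$. For $\beta>1$, also $|\nabla e-\nabla P|\le CH^{\beta-1}$. Such blocks cover $[0,1]^m$. □

**The first batch.** In either scenario, with probability at least $1-2H^{-m}e^{-\Lambda^2/(2M)}$, every grid cube has above it

- an example with $l=1$ and $0\le z-f(u)\le\tau$, and
- an example with $l=0$ and $-\tau\le z-f(u)<0$.

Indeed, each draw has a given type over a given cube with probability at least $H^m\tau/(2M)$, and $nH^m\tau\ge\Lambda^2$.

Suppose this event holds and $\hat f$ exists. Put $e=f-\hat f$. Then $e\ge-\tau$ at the first example and $e\le\tau$ at the second. By continuity $|e|\le\tau$ somewhere in each cube, so Lemma 1 applies.

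For a sharp edge, $\hat f$ exists almost surely, because no example lies on the graph of $f$.

If $w\ge\tau$, each draw has $l=1$ and $-(C_1+1)\tau\le z-f(u)<-C_1\tau$ with probability at least $c\tau$. Since $n\tau\to\infty$, such a draw occurs with probability tending to one. It contradicts $\|e\|_\infty\le C_1\tau$, so Step 1 answers "blurred".

It remains to treat $0\le w\le\tau$. We condition on a first batch for which $\hat f$ exists and Lemma 1 applies. With $\omega=\tau(b/H)^{\min(\beta,1)}$, we have

$$|e(u)-e(u')|\le C\omega\qquad\text{whenever }|u-u'|\le b.$$

Note that $w_*\le\omega\le\tau$, and that $\omega=w_*$ if $q\in\{0,m\}$.

**The mean.** Clip the noise in the second batch, and let $v\in[3,4]$ be its variance. Put $V_i=e(u_i)+w\xi_i$, so that $l_i=\mathbf 1\{r_i\ge V_i\}$.

An inversion means $V_i\le r_i<r_j<V_j$, or the same with $i$ and $j$ exchanged. In the $(r_i,r_j)$-plane this is a triangle of area $(V_i-V_j)^2/2$. It lies within the range of the features, since $|V_i|\le C\tau\Lambda$ and $|\hat f|\le1/4$. For uniform features, therefore,

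$$\mathbb ES=\iint\chi(u)\chi(u')K_b(u-u')\Big[\tfrac12(e(u)-e(u'))^2+vw^2\Big]\,du\,du'. \tag{1}$$

The coefficient of $vw^2$ tends to one.

If $q\in\{0,m\}$, then $K\ge0$. The term involving $e$ lies in $[0,Cw_*^2]$, and for general $p$ the mean is between $M^{-2}$ and $M^2$ times (1).

If $q=2<m$, then $M=1$. Let $T\phi=\phi-(K_0)_b*\phi$. This operator is self-adjoint, and $\phi-K_b*\phi=T^2\phi$. The term involving $e$ equals

$$\langle\chi e^2,K_b*\chi\rangle-\langle\chi e,K_b*(\chi e)\rangle=\|T(\chi e)\|_2^2-\langle T(\chi e^2),T\chi\rangle .$$

The functions $\chi$, $\chi e$ and $\chi e^2$ have bounded support and bounded $C^\beta(\mathbb R^m)$ norm. By Taylor's theorem, $T$ maps each to a function of size $O(b^\beta)$. The term is thus $O(b^{2\beta})=O(w_*^2)$.

In all cases,

$$\mathbb ES\le Cw_*^2\ \text{ if }w=0,\qquad \mathbb ES\ge cw^2-Cw_*^2\ \text{ in general}. \tag{2}$$

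**The variance.** Let $g_{ij}$ be the summand of $S$. The triangle bound gives $\mathbb Eg_{12}^2\le Cb^{-m}(\omega+w)^2$. The set of $(r_1,r_2,r_3)$ on which $I_{12}I_{13}=1$ has volume at most $|V_1-V_2|^2|V_1-V_3|$. Hence $\mathbb E|g_{12}g_{13}|\le C(\omega+w)^3$. Disjoint pairs are independent, so

$$\operatorname{Var}S\le C\frac{(\omega+w)^2}{n^2b^m}+C\frac{(\omega+w)^3}{n}.$$

In each of the three regimes, $H^m=\epsilon^A$ gives

$$H^m(\omega/\tau)^2(H/b)^m=\epsilon^4 .$$

Using $1/n\le H^m\tau$, $\omega\le\tau$ and $b\le H$, we see that $\omega^2/(n^2b^m)$ and $\omega^3/n$ are both at most $w_*^4$. Since $\omega\ge w_*$,

$$\operatorname{Var}S\le Cw_*^4(1+w/w_*)^3. \tag{3}$$

By (2), (3) and Chebyshev's inequality, Step 3 errs with probability at most $C/\Lambda$, both when $w=0$ and when $\Lambda w_*\le w\le\tau$. Finally,

$$\Lambda w_*\le C\Lambda^{1+2\gamma}n^{-\gamma}=o(n^{-\gamma}\log^3n).$$

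This slack also absorbs the split into two batches. □

## B. A Random Edge

We now turn to Theorem 1(ii). Let $0<w\le\bar w:=n^{-\gamma}(\log n)^{-\kappa}$, and redefine

$$1/H=\lceil(n\Lambda)^{1/(\beta+m)}\rceil,\qquad \tau=H^\beta,\qquad \epsilon=\bar w/\tau .$$

By the definition of $\gamma$,

$$n\tau H^m\le1/\Lambda,\qquad n^{-1}\le\epsilon\le n^{-c},\qquad H^{-m}\epsilon^A\le\Lambda^C(\log n)^{-\kappa A}. \tag{4}$$

The constants below do not depend on $\kappa$, although the required size of $n$ does. Thus any quantity bounded by $\Lambda^CH^{-m}\epsilon^A$ tends to zero once $\kappa$ is large.

Put $q'=\min(q,m-1/\Lambda)$. By (4), replacing $q'$ with $q$ in a power of $\epsilon$ costs a constant factor. For all $v_0,v_1\in\mathbb R^m$ and $r>0$,

$$\int_{|v-v_1|\le r}|v-v_0|^{-q'}\,dv\le C\Lambda r^{m-q'}, \tag{5}$$

because the integral is largest when $v_0=v_1$.

Fix a smooth $\psi:\mathbb R^m\to[0,1]$ that equals one on $[-1,1]^m$ and is supported in $(-\frac32,\frac32)^m$. For a grid cube $Q$ with center $c_Q$, put $\psi_Q(u)=\psi((u-c_Q)/H)$. Let $Q^+$ be the concentric open cube of side $3H$. Define

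$$W_\theta(u)=\frac\tau\Lambda\sum_Q\psi_Q(u)\sum_{|\alpha|\le n}4^{-|\alpha|}\theta_{Q,\alpha}\Big(\frac{u-c_Q}H\Big)^\alpha .$$

Write $W$ for $W_\theta$ with $\theta$ standard Gaussian.

There are polynomially many coordinates. With probability at least $1-n^{-2}$, they are all at most $C\sqrt\Lambda$ in absolute value. On this event, the derivatives of $W$ of order $k\le\lceil\beta\rceil$ are at most $C\tau\Lambda^{-1/2}H^{-k}$, so

$$\|W\|_\infty\le\tau/4,\qquad \|W\|_{C^\beta}\le C\Lambda^{-1/2}. \tag{6}$$

Call an example *active* if $|z|\le\tau$. The next lemma lets us move the edge at one example while holding it fixed at others.

**Lemma 2.** *Let $u_1,\dots,u_j\in Q^+$ be distinct, with $j\le n$, and put $\Pi_i=\prod_{i'\ne i}H/|u_i-u_{i'}|$. If $\psi_Q(u_i)=1$, there is a coefficient vector $a_i$, supported on the coordinates of $Q$, such that*

$$W_{a_i}(u_{i'})=\mathbf 1\{i'=i\},\qquad |a_i|\le(\Lambda/\tau)\,C_2^{\,j}\,\Pi_i .$$

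*Proof.* In the coordinates $v=(u-c_Q)/H$, take the polynomial

$$\prod_{i'\ne i}\frac{(v-v_{i'})\cdot(v_i-v_{i'})}{|v_i-v_{i'}|^2}=\sum_\alpha c_\alpha v^\alpha .$$

The norm $\sum_\alpha4^{|\alpha|}|c_\alpha|$ is submultiplicative, and each factor has norm at most $C/|v_i-v_{i'}|$. Let $a_i$ have coordinates $(\Lambda/\tau)4^{|\alpha|}c_\alpha$. □

The next lemma multiplies two sources of closeness: the noise is hidden by a Gaussian, and it rarely affects the labels. Write $\mathcal H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$.

**Lemma 3.** *Let $\theta$ be standard Gaussian, and let $d_1,\dots,d_j$ be fixed vectors. Let $N,N'\in[-1,1]^j$ be random vectors, independent of $\theta$, with the same mean. For a finite-valued map $F$, let $P$ and $P'$ be the laws of $F(\theta+\sum N_id_i)$ and $F(\theta+\sum N_i'd_i)$. With $\rho=\Lambda\sum|d_i|$,*

$$\mathcal H^2(P,P')\le C\min(1,\rho^2)\,\|P-P'\|_1+4je^{-(\Lambda-1)^2/2}.$$

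*Proof.* Since $\mathcal H^2\le\|P-P'\|_1$, we may assume $\rho<1$. Put $U=\sum N_id_i$. Relative to Gaussian measure, $\theta+U$ has density

$$\ell(\vartheta)=\mathbb E\exp(\vartheta\cdot U-|U|^2/2).$$

Define $\ell'$ in the same way from $N'$.

On $\Omega=\{\vartheta:|\vartheta\cdot d_i|\le\Lambda|d_i|\text{ for all }i\}$, we have $|\vartheta\cdot U|\le\rho$ and $|U|\le\rho$. There, both densities equal $1+\vartheta\cdot\mathbb EU+O(\rho^2)$, and both are at least $e^{-3/2}$. Hence $|\ell-\ell'|\le C\rho^2(\ell+\ell')$ on $\Omega$. Each of the two laws gives $\Omega^c$ mass at most $2je^{-(\Lambda-1)^2/2}$.

Integrating over the fibers of $F$ gives, pointwise,

$$|P-P'|\le C\rho^2(P+P')+r,\qquad r\ge0,\quad \sum r\le4je^{-(\Lambda-1)^2/2}.$$

Multiply by $|P-P'|/(P+P')\le1$ and sum, using $(\sqrt P-\sqrt{P'})^2\le(P-P')^2/(P+P')$. □

## C. Proof of Theorem 1(ii) When $q\le2$

Features are uniform throughout this section.

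**The priors.** Choose a smooth $\varphi$ supported in $(-1,1)^m$ with $\sum_{k\in\mathbb Z^m}\varphi(\cdot-k)^2=1$. Let $\Psi=\sigma^{-1}\circ\Phi$, where $\Phi$ is the standard normal distribution function. For independent standard Gaussians $G_k$, put

$$R(u)=\Psi\Big(\sum_k\varphi(u/b-k)G_k\Big),\qquad b=(\bar w\Lambda^{C_3})^{1/\beta}.$$

Each $R(u)$ is standard logistic, and $b/H=(\epsilon\Lambda^{C_3})^{1/\beta}\to0$.

The function $\Psi(a)=\log\Phi(a)-\log\Phi(-a)$ and its derivatives grow at most polynomially. Indeed, $\mu=\Phi'/\Phi$ satisfies $\mu'=-a\mu-\mu^2$ and $0\le\mu\le C(1+|a|)$.

With probability tending to one, all the relevant $G_k$ are $O(\sqrt\Lambda)$. Then $\|R\|_\infty\le\Lambda^C$ and $\|R\|_{C^\beta}\le\Lambda^Cb^{-\beta}$, with exponents that do not depend on $C_3$. For large $C_3$, this gives $\|wR\|_\infty\le\tau/4$ and $\|wR\|_{C^\beta}=o(1)$.

The sharp prior is $f=W+wR$, and the blurred prior is $f=W$. We condition them on these bounds and on (6). They are then supported in $\Sigma$, and the conditioning changes the laws by $o(1)$.

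**Intermediate experiments.** Color the grid cubes with $3^m$ colors according to their indices modulo 3. Cubes of the same color have disjoint sets $Q^+$. Assign each bump $\varphi(\cdot/b-k)$ that meets $[0,1]^m$ to one cube $Q$ that it meets. Its support then lies in $\{\psi_Q=1\}$.

For $0\le r\le3^m$, define an experiment $\mathcal E_r$. Inactive examples receive the label $\mathbf 1\{z_i>0\}$. Active examples receive $\mathbf 1\{z_i\ge W(u_i)+wN_i\}$, where $N_i$ is

$$\Psi\Big(\sum_k\varphi(u_i/b-k)G_{k,i}\Big)\quad\text{clipped to }[-\Lambda,\Lambda].$$

For bumps of color greater than $r$, all examples share $G_{k,i}=G_k$. For the other bumps, the $G_{k,i}$ are independent standard Gaussians.

In total variation, $\mathcal E_0$ is within $o(1)$ of the sharp mixture, and $\mathcal E_{3^m}$ is within $o(1)$ of the blurred mixture. It suffices to compare $\mathcal E_{r-1}$ with $\mathcal E_r$.

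Condition on the features and on all Gaussian variables, including coordinates of $\theta$, whose color is not $r$. These have the same law in both experiments. The label vectors of the active examples over the sets $Q^+$ of color $r$ are now independent across $Q$. All remaining labels are fixed and agree.

Let $P_Q,P_Q'$ be the two laws of the vector belonging to $Q$. Squared Hellinger distance is subadditive over products and dominates squared total variation, so

$$\mathrm{TV}(\mathcal E_{r-1},\mathcal E_r)^2\le\sum_Q\mathbb E\,\mathcal H^2(P_Q,P_Q'). \tag{7}$$

**One cube.** Suppose there are $j$ active examples over $Q^+$. Each $N_i$ has the same conditional marginal law in the two experiments. We use three facts.

(a) We have $P_Q=P_Q'$ unless two of the $u_i$ are within distance $2\sqrt m\,b$. Otherwise no bump contains two of them.

(b) Given $W$, every label with $|z_i-W(u_i)|>w\Lambda$ is fixed. If at most one example fails this inequality, the two label laws coincide, because the marginals agree. Given the $u_i$ and the active set, the heights of the active examples are independent and uniform on $[-\tau,\tau]$. Averaging over these heights gives

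$$\mathbb E_z\|P_Q-P_Q'\|_1\le2\binom j2(w\Lambda/\tau)^2\le j^2\Lambda^2\epsilon^2 .$$

(c) If $\psi_Q(u_i)\ne1$, the conditioning fixes $N_i$. For the other examples, adding $wN_i$ to their thresholds is the same as adding $\sum wN_ia_i$ to the coordinates of $\theta$ belonging to $Q$, with $a_i$ from Lemma 2. So Lemma 3 applies to the variables $N_i/\Lambda$ and the vectors $d_i=w\Lambda a_i$, with

$$\rho\le\Lambda^3\epsilon\,C_2^{\,j}\sum_i\Pi_i .$$

This bound does not depend on the heights of the active examples.

Since $0\le q'\le2$, we have $\min(1,\rho^2)\le\rho^{q'}$. Facts (a)–(c) give

$$\mathbb E_z\mathcal H^2(P_Q,P_Q')\le C^j\Lambda^8\epsilon^{2+q'}\sum_i\sum_{i_1<i_2}\Pi_i^{q'}\,\mathbf 1\{|u_{i_1}-u_{i_2}|\le2\sqrt m\,b\}+4je^{-(\Lambda-1)^2/2}. \tag{8}$$

**Summation.** Rescale $Q^+$ to $(-\frac32,\frac32)^m$ and integrate one term of the double sum over all $j$ positions. One of $i_1,i_2$ differs from $i$. Integrate that position first, over a ball of radius $2\sqrt m\,b/H$. Then integrate the others, with position $i$ last. By (5), the result is at most $(C\Lambda)^j(b/H)^{m-q'}$.

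There are at most $n^j/j!$ choices of the active set over $Q^+$. Each of its members contributes a volume factor $2\tau H^m$. By (4),

$$\sum_j\frac{(2n\tau H^m)^j(C\Lambda)^j}{j!}\le C .$$

Summing (8) over at most $H^{-m}$ cubes therefore bounds (7) by

$$\Lambda^CH^{-m}\epsilon^{2+q'}(b/H)^{m-q'}+4ne^{-(\Lambda-1)^2/2}\le\Lambda^CH^{-m}\epsilon^A+o(1).$$

This tends to zero for large $\kappa$. □

## D. Proof of Theorem 1(ii) When $q>2$

Now $M>1$, $q=m$ and $A=m+2$. We imitate the blur by perturbing the feature density near the edge.

**The priors.** Write $\nu=2l-1$. With uniform features and clipped noise, a blurred edge gives $(x,\nu)$ the density $F(\nu(z-f(u)))$, where

$$F(\lambda)=\mathbf 1\{\lambda\ge0\}+D(\lambda).$$

Here $D$ is odd almost everywhere, is supported in $[-\bar w\Lambda,\bar w\Lambda]$, and satisfies $|D|\le1/2$.

Let $J=\lceil\Lambda\rceil$ and $\delta=\bar w\Lambda^4$, so that $\delta\Lambda/\tau\to0$. Let $L_k(\lambda)=P_k(1-2\lambda/\delta)$, where $P_k$ is the Legendre polynomial of degree $k$. Put

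$$\Gamma=\mathbf 1_{[0,\delta]}\sum_{k<J}\frac{2k+1}{\delta}\Big(\int DL_k\Big)L_k .$$

By orthogonality, $\Delta=D-\Gamma$ annihilates all polynomials of degree less than $J$. In particular, $\int\Gamma=\int D=0$.

The expansion $P_k(1-2a)=\sum_r(-1)^r\binom kr\binom{k+r}ra^r$ gives $|L_k(\lambda)|\le e^{J^2|\lambda|/\delta}$ for $k<J$. This is bounded on the support of $D$. Also $|L_k|\le1$ on $[0,\delta]$. Hence

$$\|\Gamma\|_\infty\le CJ^2\bar w\Lambda/\delta\le C/\Lambda,\qquad \|\Delta\|_1\le2\delta .$$

Both priors take $f=W$, conditioned on (6). The blurred prior has $p=1$. The sharp prior has $p=1+\Gamma(|z-W(u)|)$, which is an admissible density for large $n$. Under the sharp prior, $(x,\nu)$ has density $\tilde F(\nu(z-W(u)))$, where $\tilde F(\lambda)=\mathbf 1\{\lambda\ge0\}+\Gamma(\lambda)$.

At a cost of $o(1)$, remove the conditioning and replace $W$ in both models by $\bar W$, its pointwise clipping to $[-\tau/2,\tau/2]$. Both expressions are then probability densities for every $\theta$. In each of them:

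- the density at an inactive example does not depend on $\theta$;
- $u$ is uniform and the example is active with probability $2\tau$, independently of each other and of $\theta$.

**Replacing one example.** Switch from $F$ to $\tilde F$ one example at a time. The $L^1$ distance between the mixtures is at most

$$\sum_{i=1}^n\int\Big|\mathbb E_\theta\big[\Delta\big(\nu_i(z_i-W(u_i))\big)\,\Xi_i\big]\Big|+o(1). \tag{9}$$

The integral is over all the data. The factor $\Xi_i$ is the product of the densities of the other examples, each built from $\bar W$ and either $F$ or $\tilde F$. Inside $\Delta$ we have restored $W$ in place of $\bar W$. This costs at most $8\delta n^{-2}$ for each $i$, since (6) fails with probability at most $n^{-2}$.

Fix $i$ and the data. Let $Q$ be the grid cube containing $u_i$. Apply Lemma 2 to $u_i$ together with the other active examples over $Q^+$, making $j$ points in all. Call the configuration *crowded* if

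$$\delta(\Lambda/\tau)C_2^{\,j}\Pi_i>1.$$

If it is not crowded, put $a=a_i$. If it is crowded, choose $a$ with $W_a=\psi_Q$ and $|a|=\Lambda/\tau$. In both cases $W_a(u_i)=1$ and $\delta|a|\le1$. Moreover, $a$ depends only on the horizontal positions and on which of the other examples are active.

Write $\theta=\theta^\perp+\zeta a$ with $\theta^\perp\perp a$. The scalar $\zeta$ is independent of $\theta^\perp$ and has the $N(0,|a|^{-2})$ density $\phi_a$. For fixed $\theta^\perp$, the factor $\Delta$ vanishes unless $\zeta$ lies in the interval $\mathcal I$ of radius $\delta$ about $z_i-W_{\theta^\perp}(u_i)$. We split the expectation in (9) according to whether $\Xi_i$ is constant on $\mathcal I$.

**Where $\Xi_i$ is constant.** Subtract from $\phi_a$ its Taylor polynomial of degree $J-1$ at the center of $\mathcal I$. The vanishing moments of $\Delta$ give

$$\Big|\int\Delta\,\Xi_i\,\phi_a\,d\zeta\Big|\le\frac{2\delta^J}{(J-1)!}\int_{\mathcal I}\Xi_i\,|\phi_a^{(J)}|\,d\zeta\le\frac2{(J-1)!}\int\Xi_i\,\big|\mathrm{He}_J(|a|\zeta)\big|\,\phi_a\,d\zeta,$$

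where $\mathrm{He}_J$ is the probabilists' Hermite polynomial.

Now integrate over $\theta^\perp$ and the data. When the other examples are drawn from $\Xi_i$, the variables that determine $a$ are independent of $\theta$. Hence $|a|\zeta=\theta\cdot a/|a|$ is standard normal. Since $\mathbb E|\mathrm{He}_J|\le\sqrt{J!}$, the total contribution to (9) is at most $4nJ/\sqrt{J!}=o(1)$.

**Where $\Xi_i$ is not constant.** In an uncrowded configuration, $W_a$ vanishes at every other active example, so $\Xi_i$ does not depend on $\zeta$. The configuration must therefore be crowded.

Both $F$ and $\tilde F$ are locally constant outside $[-\delta,\delta]$. So some other example $i'$ over $Q^+$ has $|z_{i'}-\bar W(u_{i'})|\le\delta$ for some $\zeta\in\mathcal I$. Since $0\le\psi_Q\le1$, it has $|z_{i'}-\bar W(u_{i'})|\le3\delta$ for all $\zeta\in\mathcal I$. In particular, it is active.

Take absolute values inside the expectation, and integrate over $(z_i,\nu_i)$ first. This gives a factor of at most $4\delta$. Given $\theta$, the horizontal positions and the active set, each active height has density at most $1/\tau$. An example $i'$ as above therefore exists with probability at most $6j\delta/\tau$.

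Next,

$$\mathbf 1\{\text{crowded}\}\le\big(\delta\Lambda C_2^{\,j}\Pi_i/\tau\big)^{q'},$$

and (4) and (5) give

$$\mathbb E\big[jC_2^{\,jq'}\Pi_i^{q'}\big]\le\sum_{j\ge1}\frac{(2n\tau H^m)^{j-1}}{(j-1)!}\,C^j(C\Lambda)^{j-1}\le C .$$

The total contribution to (9) is thus at most

$$Cn\delta\cdot\frac\delta\tau\Big(\frac{\delta\Lambda}\tau\Big)^{q'}\le\Lambda^CH^{-m}\epsilon^{m+2}.$$

This tends to zero for large $\kappa$, which completes the proof of Theorem 1. □

## E. Proof of Corollary 1

On the half $z<0$ we have $\lambda_2\ge1/4$, and on the half $z\ge0$ we have $\lambda_1\ge1/4$. In each half, replace the factor belonging to the distant edge by one. This changes the law of $n$ examples by at most $ne^{-B/4}$, which is negligible when $n$ is polynomial in $B$.

In the coordinates $z+\frac12$ and $\frac12-z$, the two halves now give the observations of Section 3.1. One has a sharp edge, and the other has a blurred edge of width $1/B$. Fix $\kappa'>\max(\kappa,3)/\gamma$. The minimax risk is nonincreasing in $n$, so it suffices to treat the two endpoint sample sizes.

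**Lower bound.** Let $n=\lfloor B^{1/\gamma}(\log B)^{-\kappa'}\rfloor$. Then Theorem 1(ii) applies with $w=1/B$. Give each half mass $1/2$, and draw its parameters independently from the sharp or the blurred prior, according to its role.

The sample can be generated from two independent one-edge samples of size $n$, by tossing a fair coin for each index. Exchanging the roles of the halves therefore changes its law by $o(1)$.

For a learned classifier, let $\pi$ be the fraction of the volume of $\{|z|>1/2\}$ on which it differs from $\mathbf 1\{z>0\}$. On the priors, $\|f_1\|_\infty$, $\|f_2\|_\infty$ and $\|p-1\|_\infty$ are $o(1)$. The error is thus at least $\pi/2-o(1)$ under the first assignment of roles, and at least $(1-\pi)/2-o(1)$ under the second. The two expected errors sum to at least $1/2-o(1)$, so one of them is at least $1/4-o(1)$.

**Upper bound.** Let $n=\lceil B^{1/\gamma}(\log B)^{\kappa'}\rceil$. With probability tending to one, each half contains at least $\lfloor n/(3M)\rfloor$ examples. Use the first that many from each half. Their conditional densities satisfy Assumption 2 with $M^2$ in place of $M$, which leaves $\gamma$ unchanged.

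By Theorem 1(i), testing the lower half identifies the sharp edge with probability tending to one. Apply Step 1 of the inversion test to the half declared sharp, and return the classifier defined by the fitted edge. By Section A, this edge is uniformly within $o(1)$ of the class boundary, with probability tending to one. The expected classification error therefore tends to zero, uniformly over the model. □
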